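# Sample-Conditioned Hypothesis Stability Makes Generalization Error Logarithmic in Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much generalization is implied by types A and B of the sample-conditioned hypothesis (SCH) stability of Wang and Mao (2023). For deterministic algorithms with $n$ training instances, type-A parameter $\gamma$ and individual mutual information $I$, the worst-case generalization error is $\Theta(n\gamma\log(1+\sqrt I))$. The bound $\gamma\sqrt{2I}$ stated in that work thus fails by a factor of order $n$, while the true dependence on large $I$ is exponentially better. We find the exact coefficient of $\log I$ for every $n$. We also prove matching upper and lower bounds for high-probability guarantees, for overparameterized convex problems and for randomized algorithms.

## 1 Introduction

Information-theoretic bounds control generalization error through the information that a hypothesis carries about its training data [1, 2]. For losses in $[0,1]$, the individual input-output mutual information (IOMI) bound [3] is the average of $\sqrt{I(W;Z_i)/2}$. Conditional mutual information (CMI) bounds [4] have a similar form. These bounds stop vanishing once a learner retains a constant amount of information per instance. In stochastic convex optimization this happens for gradient descent [5], and in general for learners with optimal sample complexity [6, 7].

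Wang and Mao [8] proposed to compensate by multiplying the information term by a stability parameter. Their SCH-A and SCH-B conditions restrict the *conditional mean* of the change in loss when one instance is replaced, given the current hypothesis. We call this quantity the drift. Unlike uniform stability [9], a drift condition allows large changes, provided that they are rare or cancel.

We ask for the largest generalization error compatible with a given drift and a given IOMI. The answer comes from viewing a pair of neighboring hypotheses as one step of a Markov chain. For a deterministic algorithm,

$$
\text{Generalization Error}=\sum_{t\ge0}\text{Expected drift at a training instance after } t \text{ steps}.
$$

Each step erases at least a $1/n$ fraction of the information about that instance. Only about $n\log I$ terms therefore contribute. The argument in [8] estimates the first term alone.

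Our contributions are as follows.

- For deterministic algorithms, we determine the worst-case generalization error up to universal constants, jointly in $n$, the IOMI and both SCH parameters. We also identify the exact coefficient of $\log I$.
- We show that bounded drift forces doubly exponential concentration. This yields a high-probability bound from individual IOMI, with optimal stability term $n\gamma\log(I/\delta)$.
- We determine the worst-case error for convex–Lipschitz–bounded problems in dimension $d\ge n$. It is logarithmic in $d/n$.
- For randomized algorithms, SCH-A stability under one distribution gives no improvement in order over the usual IOMI bound. Stability under all distributions gives the optimal information-free bound $O(\sqrt{n\gamma})$.

## 2 Preliminaries

**Notation.** All spaces are standard Borel, and logarithms are natural. We write $\log_+x=\max\{\log x,0\}$ and use $c,C$ for positive universal constants. Throughout, $n\ge2$ and

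$$
\rho=1-\frac1n,\qquad \tau=\frac1{\log(1/\rho)}\in\Big[n-1,\;n-\frac12\Big].
$$

**Generalization Error.** Let $S=(Z_1,\dots,Z_n)\sim\mu^n$ and $W=\mathcal A(S,R)$, where $R$ is an independent seed. The loss $\ell$ is nonnegative and bounded. Its upper bound enters our estimates only where stated. Set $L_\mu(w)=\mathbb E\,\ell(w,Z')$ for an independent $Z'\sim\mu$, and $L_S(w)=\frac1n\sum_i\ell(w,Z_i)$. Define

$$
\mathcal E_\mu(\mathcal A)=\mathbb E[L_\mu(W)-L_S(W)],\qquad \bar I=\frac1n\sum_{i=1}^nI(W;Z_i).
$$

**SCH Stability and the Hypothesis Chain.** Let $S^i$ be $S$ with $Z_i$ replaced by an independent copy $Z_i'$. Put $W^i=\mathcal A(S^i,R)$ and

$$
g_i(w,z)=\mathbb E[\ell(W^i,z)\mid W=w]-\ell(w,z).
$$

**Definition 2.1** ([8]). The algorithm is *$\gamma_1$-SCH-A stable* if $|g_i(W,z)|\le\gamma_1$ almost surely for every $i$ and $z$. It is *$\gamma_2$-SCH-B stable* if $\mathbb E\,g_i(W,Z')^2\le\gamma_2^2$ for every $i$.

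Both conditions depend on $\mu$, and we may assume $0<\gamma_2\le\gamma_1$. The first is stated in [8] with a supremum over attainable hypotheses. Our examples satisfy that form too.

The *hypothesis chain* has transition kernel $\mathsf T=\frac1n\sum_iP_{W^i|W}$. It preserves $P_W$, and the loss has drift $g=\frac1n\sum_ig_i$ under it.

All algorithms in Sections 3–5 are deterministic.

## 3 IOMI Bounds for SCH-Stable Algorithms

Theorem 3.1 of [8] implies $|\mathcal E_\mu(\mathcal A)|\le\gamma_1\sqrt{2\bar I}$, and their Theorem 3.3 gives $\gamma_1\bar I+0.72\gamma_2^2/\gamma_1$. The following example contradicts both for $n\ge4$.

**Example 1.** Let $\mu$ be uniform on $[2n]$, let $W=\{Z_1,\dots,Z_n\}$ as a set, and let $\ell(w,z)=\mathbf 1\{z\notin w\}$. A point of $w$ disappears only if $Z_i$ is its sole copy. By symmetry this has conditional probability at most $1/n$. A point outside $w$ enters with probability $1/(2n)$. Hence $\gamma_1=1/n$ is valid, and $\bar I\le\log3$ by Lemma B.1(c). However, $\mathcal E_\mu(\mathcal A)=(1-\frac1{2n})^n\ge\frac12$.

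Those proofs identify $\mathbb E\,g_i(W,Z_i)$ with $\mathbb E[\ell(W^i,Z_i)-\ell(W,Z_i)]$. The two can differ because $W^i$ and $Z_i$ are generally dependent given $W$. The CMI bound in Theorem 4.1 of [8] does not use this step.

Our bounds rest on the following contraction property.

**Lemma 3.1.** *Every distribution $\nu$ on hypotheses satisfies $\mathrm{D_{KL}}(\nu\mathsf T\|P_W)\le\rho\,\mathrm{D_{KL}}(\nu\|P_W)$.*

**Theorem 3.1.** *If $\mathcal A$ is $\gamma_1$-SCH-A stable, then*

$$
|\mathcal E_\mu(\mathcal A)|\le\gamma_1\Big(2n\min\{1,\sqrt{2\bar I}\}+\tau\log_+(2\bar I)\Big)\le4n\gamma_1\log\big(1+\sqrt{2\bar I}\big).
$$

In particular, if $\gamma_1=o(1/(n\log n))$, the error vanishes even when the hypothesis holds polynomially many bits about each training instance.

*Proof Sketch of Theorem 3.1.* Run the hypothesis chain from $W$ and track its loss at a random training instance. The expected loss starts at the training risk and converges to the population risk. By Lemma 3.1, its increment at time $t$ has magnitude at most $\gamma_1\min\{1,\sqrt{2\rho^t\bar I}\}$. Summing gives the bound. Appendix B contains the full proofs for this section.

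To include SCH-B stability, define

$$
v=\frac{\gamma_2^2}{\gamma_1^2},\qquad B_v(I)=\frac{I}{\log(1+\sqrt{I/v})},\qquad B_v(0)=0.
$$

**Theorem 3.2.** *If $\mathcal A$ is $\gamma_1$-SCH-A and $\gamma_2$-SCH-B stable, then*

$$
|\mathcal E_\mu(\mathcal A)|\le6n\gamma_1\log\big(1+B_v(\bar I)\big)\le6n\big(\gamma_2\sqrt{\bar I}+\gamma_1\bar I\big).
$$

**Example 2.** Let $W$ be the mean of $n$ uniform signs, and let $\ell(w,z)=1-wz$. Then $g_i(w,z)=wz/n$, so $\gamma_1=1/n$ and $\gamma_2=n^{-3/2}$. Moreover, $\bar I=\mathbb E\log(1+WZ_1)\le1/n$. Theorem 3.2 gives $12/n$, and the true error is $1/n$.

Let $\mathcal E^*(n,\gamma_1,\gamma_2,I)$ be the supremum of $|\mathcal E_\mu(\mathcal A)|$ over all learning problems and deterministic algorithms with these SCH parameters and $\bar I\le I$.

**Theorem 3.3.** *For all $n\ge2$, $0<\gamma_2\le\gamma_1$ and $I>0$,*

$$
\frac1{12}\,n\gamma_1\log\big(1+B_v(I)\big)\le\mathcal E^*(n,\gamma_1,\gamma_2,I)\le6\,n\gamma_1\log\big(1+B_v(I)\big).
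$$

*For fixed $n,\gamma_1,\gamma_2$,*

$$
\lim_{I\to\infty}\frac{\mathcal E^*(n,\gamma_1,\gamma_2,I)}{\log I}=\frac{\gamma_1}{\log\frac n{n-1}}.
$$

Taking $\gamma_2=\gamma_1$ gives the order $n\gamma_1\log(1+\sqrt I)$ for SCH-A stability alone.

*Proof Sketch of Theorem 3.3.* Each instance consists of $K$ symbols. For each coordinate, the learner stores the set of observed symbols, forgetting which symbols belonged together. Given the output, a replacement removes only about a $1/n$ fraction of the matches with any instance. A loss logarithmic in the number of matches therefore has drift $O(1/n)$ and generalization error of order $\log K$.

**Remark 3.1.** With the loss normalized to $[0,1]$, this learner has error at least $1/2$, while $\gamma_1\to0$ as $K\to\infty$ at fixed $n$. Thus SCH-A stability alone does not imply generalization. Nor can IOMI be replaced in Theorem 3.1 by an individual CMI, since the latter is at most $\log2$.

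## 4 High-Probability Bounds for SCH-Stable Algorithms

Write $m(z)=\mathbb E\,\ell(W,z)$ and $Y(w,z)=|\ell(w,z)-m(z)|/(n\gamma_1)$. Starting the chain from a rare event gives doubly exponential concentration.

**Theorem 4.1.** *If $\mathcal A$ is $\gamma_1$-SCH-A stable, then for every $z$,*

$$
\mathbb E\exp\big(e^{Y(W,z)}/30\big)\le3.
$$

**Theorem 4.2.** *Let $\ell\in[0,1]$ and let $\mathcal A$ be $\gamma_1$-SCH-A stable. With probability at least $1-\delta$,*

$$
|L_\mu(W)-L_S(W)|\le2n\gamma_1\log\frac{99(1+\bar I)}\delta+\sqrt{\frac{\log(6/\delta)}{2n}}.
$$

*Conversely, let $n\ge3$, $\gamma_1>0$, $I\ge2$ and $0<\delta\le1/4$. Some such algorithm with $\bar I\le I$ has a gap of at least $c\min\{1,n\gamma_1\log(I/\delta)\}$ with probability at least $\delta$.*

Mutual information ordinarily gives tail bounds polynomial in $1/\delta$ [10], and individual IOMI need not control the tails at all [11]. Here the information appears inside a logarithm, so Markov's inequality costs only $\log(1/\delta)$. The proofs are in Appendix C.

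## 5 Convex–Lipschitz–Bounded (CLB) Problems

Let the hypothesis space be the Euclidean unit ball of $\mathbb R^d$, and let each $\ell(\cdot,z)$ be convex and $1$-Lipschitz. The IOMI may now be infinite.

**Theorem 5.1.** *Let $d\ge n$ and $\sigma=n\gamma_1\le1$. The supremum of $|\mathcal E_\mu(\mathcal A)|$ over these problems and all deterministic $\gamma_1$-SCH-A stable algorithms is*

$$
\Theta\left(\min\Big\{1,\;\sigma\log\Big(1+\frac dn\log\frac e\sigma\Big)\Big\}\right).
$$

*The upper bound does not need convexity. The lower bound holds for an empirical risk minimizer, whose expected excess risk equals its generalization error.*

SCH-A stability thus reduces the dependence on dimension to a logarithm, and this logarithm is necessary. The proof is in Appendix D.

## 6 Extensions

**Conditioning on the Seed.** Suppose $\mathcal A(\cdot,r)$ is $\gamma_1$-SCH-A stable for every $r$. By Jensen's inequality, the last bound in Theorem 3.1 holds with $\frac1n\sum_iI(W;Z_i\mid R)$ in place of $\bar I$.

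**Hidden Seeds.** Definition 2.1 shares the seed between neighbors without conditioning on it. The seed is never refreshed, so the hypothesis chain can mix arbitrarily slowly. This changes the answer.

**Theorem 6.1.** *Consider randomized algorithms with $\ell\in[0,1]$ and $\bar I\le I$, and fix any $\gamma_1>0$.*

*(a) Among algorithms that are $\gamma_1$-SCH-A stable under $\mu$, the worst-case error is $\Theta(\min\{1,\sqrt I\})$.*

*(b) An algorithm that is $\gamma_1$-SCH-A stable under every distribution satisfies $|\mathcal E_\mu(\mathcal A)|\le2\sqrt{n\gamma_1}$. The worst-case error in this class is $\Theta(\min\{1,\sqrt I,\sqrt{n\gamma_1}\})$.*

*(c) A deterministic algorithm as in (b) satisfies $|\mathcal E_\mu(\mathcal A)|\le3n\gamma_1$.*

The proof is in Appendix E.

## 7 Related Works and Additional Discussions

**Information-Theoretic Bounds.** The closest work is [8]. We retain its definitions and its idea of applying the Donsker–Varadhan formula to the drift. Theorem 4.1 can also be viewed as supplying a tail condition for the general framework of [3]. Projection and quantization offer another response to the convex counterexamples [12]. A recent lower bound for loss-difference CMI explicitly leaves stability-scaled bounds outside its scope [13].

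**Uniform Stability.** Following [14, 15], the optimal tail bound for $\beta$-uniformly stable algorithms is now known to have order $\beta\log(1/\delta)+\sqrt{\log(1/\delta)/n}$ [16, 17]. These results do not cover drift conditions. In Remark 3.1, $\beta\ge1/2$ although $\gamma_1$ is arbitrarily small.

**Sources of the Techniques.** Lemma 3.1 combines Han's inequality [18] with data processing. Deducing mixing estimates from entropy decay is standard [19]. Summing a drift along a chain solves a Poisson equation, as in Chatterjee's work on exchangeable pairs [20]. Doubly exponential integrability under a bounded Ornstein–Uhlenbeck operator is known in Gaussian space [21]. Theorem 4.1 is a counterpart for arbitrary i.i.d. data, with the drift bounded only after conditioning on the output. The convex embedding in Appendix D follows the packing idea of Feldman [22].

## 8 Concluding Remarks

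For deterministic algorithms, SCH-A stability replaces the square root of mutual information by a logarithm, at the scale $n\gamma_1$. For losses in $[0,1]$, an improvement in order over the usual guarantee $\min\{1,\sqrt{\bar I}\}$ therefore requires $\gamma_1=o(1/n)$. Two questions remain open. Our estimates of $\mathcal E^*$ differ by a second-order term proportional to $\log\log I$, and we do not know whether Theorem 6.1(c) is tight.

## Appendix A: Some Useful Lemmas

We use the following standard inequalities [18].

- **Donsker–Varadhan (DV).** For bounded $u$, $\mathbb E_Qu\le\mathrm{D_{KL}}(Q\|P)+\log\mathbb E_Pe^u$.
- **Han.** If $Q_{-i}$ is the marginal of $Q$ omitting coordinate $i$, then $\sum_i\mathrm{D_{KL}}(Q_{-i}\|\mu^{n-1})\le(n-1)\mathrm{D_{KL}}(Q\|\mu^n)$.
- **Hoeffding and Bennett.** If $|u|\le1$, $\mathbb Eu=0$ and $\mathbb Eu^2\le v$, then $\log\mathbb Ee^{su}\le\min\{s^2/2,\,v(e^s-1-s)\}$ for $s\ge0$.
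- **Efron–Stein.** $\operatorname{Var}F(S)\le\frac12\sum_i\mathbb E(F(S)-F(S^i))^2$.

**Lemma A.1.** *Suppose that under $P$ we have $|u|\le1$, $\mathbb Eu=0$ and $\mathbb Eu^2\le v$. If $\mathrm{D_{KL}}(Q\|P)\le D<\infty$, then*

$$
|\mathbb E_Qu|\le\min\{1,\sqrt{2D},\tfrac32B_v(D)\}.
$$

*Furthermore, with $B=B_v(D)$ and $a\in[0,1]$,*

$$
B_v(aD)\le\sqrt a\,B,\qquad B\le\sqrt{vD}+D,\qquad \frac B2\log\Big(1+\frac Bv\Big)\le D.\tag{1}
$$

*Proof.* The case $D=0$ is immediate. Otherwise put $\xi=\sqrt{D/v}$ and apply DV to $\pm su$. Hoeffding's bound with $s=\sqrt{2D}$ gives $\sqrt{2D}$. Bennett's bound with $s=\log(1+\xi)$ gives $\frac32B$, because $\xi-\log(1+\xi)\le\xi^2/2$. The bound $1$ follows from $Q\ll P$.

The first claim in (1) holds because $\xi/\log(1+\xi)$ is increasing. Since $\log(1+\xi)\ge\xi/(1+\xi)$, we have $B/v\le\xi+\xi^2$. This is the second claim. It also gives $1+B/v\le(1+\xi)^2$, which proves the third. ∎

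**Lemma A.2.** *For $y\ge0$,*

$$
\sum_{t\ge0}\min\{1,y\rho^{t/2}\}\le2n\min\{1,y\}+2\tau\log_+y\le4n\log(1+y).
$$

*Proof.* For $y\le1$, the sum is $y/(1-\sqrt\rho)\le2ny$, and $y\le2\log(1+y)$. For $y>1$, the sum is at most

$$
1+\int_0^\infty\min\{1,ye^{-t/(2\tau)}\}\,dt=1+2\tau+2\tau\log y.
$$

Now use $1+2\tau\le2n$ and $ey\le(1+y)^2$. ∎

## Appendix B: Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

Assume the divergence is finite and let $\phi=d\nu/dP_W$. Define $Q(ds)=\phi(\mathcal A(s))\mu^n(ds)$, so that $\mathrm{D_{KL}}(Q\|\mu^n)=\mathrm{D_{KL}}(\nu\|P_W)$.

A bounded function $u$ has mean $\mathbb E[\phi(W)u(W^i)]$ under $\nu P_{W^i|W}$. Hence this distribution is the image under $\mathcal A$ of $Q_{-i}\otimes\mu$, with $\mu$ in position $i$. Convexity, data processing and Han's inequality give

$$
\mathrm{D_{KL}}(\nu\mathsf T\|P_W)\le\frac1n\sum_i\mathrm{D_{KL}}(Q_{-i}\|\mu^{n-1})\le\rho\,\mathrm{D_{KL}}(\nu\|P_W).\qquad∎
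$$

### B.2 Proofs of Theorems 3.1 and 3.2

Let $\Pi_0$ be a law on pairs $(w,z)$ with second marginal $\kappa$, and suppose $\mathrm{D_{KL}}(\Pi_0\|P_W\otimes\kappa)\le D<\infty$. Obtain $\Pi_t$ by applying $\mathsf T^t$ to the first coordinate. Lemma 3.1, applied conditionally on $z$, gives

$$
\mathrm{D_{KL}}(\Pi_t\|P_W\otimes\kappa)\le\rho^tD.
$$

By Pinsker's inequality and boundedness, $\mathbb E_{\Pi_t}\ell\to\mathbb E_{P_W\otimes\kappa}\ell$. Also $\mathbb E_{\Pi_{t+1}}\ell-\mathbb E_{\Pi_t}\ell=\mathbb E_{\Pi_t}g$. Therefore

$$
\mathbb E_{P_W\otimes\kappa}\ell-\mathbb E_{\Pi_0}\ell=\sum_{t\ge0}\mathbb E_{\Pi_t}g.\tag{2}
$$

Under $P_W\otimes\kappa$, the function $g$ has mean zero and satisfies $|g|\le\gamma_1$. Lemmas A.1 and A.2 yield

$$
|\mathbb E_{P_W\otimes\kappa}\ell-\mathbb E_{\Pi_0}\ell|\le\gamma_1\big(2n\min\{1,\sqrt{2D}\}+\tau\log_+(2D)\big).\tag{3}
$$

Take $\kappa=\mu$ and $\Pi_0=\frac1n\sum_iP_{W,Z_i}$. The left side of (2) is $\mathcal E_\mu(\mathcal A)$, and convexity allows $D=\bar I$. Together with Lemma A.2, this proves Theorem 3.1.

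Under SCH-B stability we also have $\mathbb E_{P_W\otimes\mu}g^2\le\gamma_2^2$. Lemma A.1 then gives

$$
|\mathbb E_{\Pi_t}g|\le\gamma_1\min\{1,\tfrac32\rho^{t/2}B_v(\bar I)\}.
$$

By Lemma A.2, the sum is at most $4n\gamma_1\log(1+\frac32B_v(\bar I))\le6n\gamma_1\log(1+B_v(\bar I))$. The last inequality of Theorem 3.2 follows from (1). ∎

### B.3 The Column-Set Construction

Let $X$ be an $n\times K$ array with independent uniform entries in $[M]$ and rows $X_1,\dots,X_n$. Assume $\lambda:=nK/M\le1/2$. Let $V(X)$ be the list of the $K$ sets of symbols appearing in its columns. For such a list $w$ and $x\in[M]^K$, define

$$
N(w,x)=\#\{j:x_j\in w_j\},\qquad h(k)=\sum_{t\ge0}\big(1-(1-\rho^t)^k\big),
$$

with $h(0)=0$, and put $\ell_0(w,x)=h(K)-h(N(w,x))$.

**Lemma B.1.**

*(a) We have $\max\{n,\tau\log(1+K)\}\le h(K)\le nK$ and $0\le\ell_0\le h(K)$. The loss of $V(X)$ vanishes on every row of $X$. Every attainable $w$ has mean loss at least $h(K)-n/2\ge h(K)/2$ on a uniform $x$.*

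*(b) Condition on $V(X)=w$ and resample one specified row. The expected change in the loss at $x$ has magnitude at most $1$, and at most $\lambda$ if $N(w,x)=0$. If $n\ge3$ and two specified rows are resampled, it has magnitude at most $3$.*

*(c) We have $I(V(X);X_i)\le K\log(1+\frac{M-1}n)$. When $K=1$, overwrite $X_i$ by a fixed symbol with probability $b$. The resulting law of $V(X)$ has divergence at most $b\log(1+b\frac{M-1}n)$ from its original law.*

*Proof.* (a) The increments $h(k+1)-h(k)=\sum_t\rho^t(1-\rho^t)^k$ lie in $[0,n]$, and $h(1)=n$. Comparison with an integral gives

$$
h(K)\ge\int_0^\infty\big(1-(1-e^{-t/\tau})^K\big)\,dt=\tau\sum_{j=1}^K\frac1j\ge\tau\log(1+K).
$$

Every row of $X$ has $K$ matches. For uniform $x$ we have $\mathbb EN(w,x)\le\lambda$, so $\mathbb Eh(N(w,x))\le n/2$.

(b) The binomial generating function gives

$$
\mathbb E\,h(\operatorname{Bin}(k,\rho^r))=\sum_{t\ge r}\big(1-(1-\rho^t)^k\big)\ge h(k)-r\,\mathbf 1\{k\ge1\}.\tag{4}
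$$

Given $w$, the columns are independent and each is exchangeable. When one row is resampled, each match therefore survives independently with probability at least $\rho$. By (4), the expected change in $h(N)$ is at least $-\mathbf 1\{N\ge1\}$. The expected number of new matches is at most $K/M$, so the expected change is at most $\lambda$.

With two rows, the survival probability is at least $1-2/n$, which is at least $\rho^3$ for $n\ge3$. The expected change then lies in $[-3,2\lambda]$.

(c) Consider one column, and let $k_x$ count the copies of the planted symbol $x$. After overwriting with probability $b$, the histogram has likelihood ratio $1-b+bMk_x/n$. The mean of this ratio is $1+b(M-1)/n$ when overwriting occurs, and $1$ otherwise. Applying Jensen's inequality in each case bounds the divergence of the histogram as claimed. Data processing passes the bound to the set of symbols. For the first assertion, take $b=1$ and add over the independent columns. ∎

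**Randomness from the Data.** Some lower bounds need coins, which a deterministic algorithm can obtain as follows. Let $Z_j=(X_j,U_j,U_j')$, where $U_j,U_j'$ are independent uniform elements of $\mathbb R/\mathbb Z$ that the loss ignores. Set $\zeta_j=U_j+U'_{j+1}$, with cyclic indices.

For each $i$, the variables $\zeta_1,\dots,\zeta_n$ are i.i.d. uniform and jointly independent of $(X,Z_i)$. Replacing $Z_i$ resamples exactly $X_i$, $\zeta_{i-1}$ and $\zeta_i$. From $\zeta_j$ we read off a coin $C_j\sim\operatorname{Bernoulli}(b)$ and an independent uniform decoy row $D_j\in[M]^K$.

### B.4 Proof of Theorem 3.3

The upper bound is Theorem 3.2. Put $B=B_v(I)$. In both cases below, take $M=\lceil2nK/v\rceil$, so that $\lambda\le v/2$ and $(M-1)/n\le2K/v$. We will verify

$$
|g_i(w,x)|\le\gamma_1\ \text{ always},\qquad |g_i(w,x)|\le\gamma_1\lambda\ \text{ if } N(w,x)=0.\tag{5}
$$

An independent test point has a match with probability at most $\lambda$. Thus (5) implies $\mathbb Eg_i(W,Z')^2\le\gamma_1^2(\lambda+\lambda^2)\le\gamma_2^2$, giving both SCH conditions.

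*Case $B\ge2$.* Take $K=\lfloor B/2\rfloor$, $W=V(X)$ and $\ell=\gamma_1\ell_0$. Lemma B.1(b) gives (5). Part (c) and (1) give $\bar I\le\frac B2\log(1+B/v)\le I$. Since $1+B\le2K+3\le(1+K)^3$ and $\tau\ge n/2$,

$$
\mathcal E_\mu(\mathcal A)\ge\frac{\gamma_1h(K)}2\ge\frac{n\gamma_1}{12}\log(1+B).
$$

Part (a) also gives $\mathcal E_\mu(\mathcal A)\ge\gamma_1(\tau\log(B/2)-n/2)$. For fixed $v$, we have $\log B=\log I-O(\log\log I)$ as $I\to\infty$. Together with Theorem 3.1, this proves the limit.

*Case $B<2$.* Take $K=1$ and $b=B/2$. Let $\widetilde X_j=X_j$ if $C_j=1$, and $\widetilde X_j=D_j$ otherwise. The $\widetilde X_j$ are i.i.d. uniform. Output $W=V(\widetilde X)$ and use $\ell(w,x)=\frac{n\gamma_1}2\mathbf 1\{x\notin w\}$.

Replacing $Z_i$ affects only $\widetilde X_{i-1}$ and $\widetilde X_i$. By exchangeability, a symbol of $w$ disappears with conditional probability at most $2/n$.

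Now let $x\notin w$. The new $\widetilde X_i$ is uniform and independent of $W$. The new $\widetilde X_{i-1}$ is either a fresh decoy or $X_{i-1}$, and $\mathbb P(X_{i-1}=x\mid\widetilde X)=(1-b)/M$. Hence $x$ enters with conditional probability at most $2/M$. This proves (5).

Given $Z_i$, the array $\widetilde X$ is a uniform array whose $i$th entry is overwritten by $X_i$ with probability $b$. Lemma B.1(c) and (1) give $\bar I\le I$. Finally,

$$
\mathcal E_\mu(\mathcal A)=\frac{n\gamma_1}2\,b\Big(1-\frac1M\Big)^n\ge\frac{n\gamma_1B}8\ge\frac{n\gamma_1}8\log(1+B).\qquad∎
$$

## Appendix C: Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.1

Fix $z$ and $t\ge2$. Suppose the event $\{\ell(W,z)-m(z)>tn\gamma_1\}$ has probability $p>0$. Apply (3) with $\kappa$ the point mass at $z$ and with $P_W$ conditioned on this event. Then $D=\log(1/p)$, so

$$
t<2+\log_+\big(2\log(1/p)\big).
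$$

Thus $p\le\exp(-e^{t-2}/2)$. The same argument applies to the lower tail.

It follows that $H=e^{Y(W,z)-2}/4$ satisfies $\mathbb P(H>u)\le2e^{-2u}$ for $u\ge1/4$. For $0\le u<1/4$ this inequality is trivial. Hence $\mathbb Ee^H\le1+\int_0^\infty2e^{-u}du=3$, and the result follows from $4e^2<30$. ∎

### C.2 Proof of Theorem 4.2

*Upper bound.* Applying DV to $e^Y/30$ gives

$$
\mathbb Ee^{Y(W,Z_i)}\le30\big(I(W;Z_i)+\log3\big)\le33\big(1+I(W;Z_i)\big).\tag{6}
$$

Likewise, $\mathbb Ee^{Y(W,Z')}\le33$. Put $A_1=\frac1n\sum_iY(W,Z_i)$ and $A_2=\mathbb E_{Z'}Y(W,Z')$. By Jensen's inequality, $\mathbb Ee^{A_j}\le33(1+\bar I)$ for $j=1,2$. Each $A_j$ therefore exceeds $\log(99(1+\bar I)/\delta)$ with probability at most $\delta/3$. Moreover,

$$
|L_\mu(W)-L_S(W)|\le n\gamma_1(A_1+A_2)+\Big|\frac1n\sum_im(Z_i)-\mathbb Em(Z')\Big|.
$$

Hoeffding's inequality bounds the last term by $\sqrt{\log(6/\delta)/(2n)}$ except with probability $\delta/3$.

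*Lower bound.* It suffices to obtain the terms $\log I$ and $\log(1/\delta)$ in separate examples and choose the larger. In both, take $M=2nK$ and $\ell=\theta\ell_0$, where $\theta=\min\{\gamma_1/5,1/h(K)\}$. Then $\ell\in[0,1]$. Whenever $W=V(X)$, Lemma B.1(a) gives a gap of at least

$$
\theta h(K)/2\ge c\min\{1,n\gamma_1\log(1+K)\}.
$$

For the first example, always output $V(X)$, with $K=\lfloor\sqrt{I/2}\rfloor$. This algorithm is $\gamma_1$-SCH-A stable, and $\bar I\le2K^2\le I$. Also $\log(1+K)\ge\frac14\log I$.

For the second, take $K=\lfloor1/(2\sqrt\delta)\rfloor$ and $b=2\delta/n$. Output $V(X)$ if some coin $C_j$ equals $1$. Otherwise output the column sets of the decoy array. The first alternative has probability in $[\delta,2\delta]$, and $\log(1+K)\ge\frac14\log(1/\delta)$.

Given $Z_i$, the decoy output has law $P_W$. Convexity and Lemma B.1(c) therefore give $\bar I\le2\delta K\log(1+2K)\le1$.

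It remains to bound the drift. The output $W$ is independent of the old and resampled coins. A replacement switches the alternative with probability at most $4b$. Otherwise it resamples one or two rows of the array in use. By Lemma B.1,

$$
|g_i|\le\theta(3+4bnK)=\theta(3+8\delta K)\le5\theta\le\gamma_1.\qquad∎
$$

## Appendix D: Omitted Proof in Section 5

Put $G=\frac dn\log\frac e\sigma\ge1$ and $\Lambda=\min\{1,\sigma\log(1+G)\}$.

*Upper bound.* Round $W$ to a point $\widehat W$ of a $\sigma$-net of size at most $(3/\sigma)^d$. Then $|Y(\widehat W,z)-Y(W,z)|\le1$. Independence of the instances gives

$$
\sum_iI(\widehat W;Z_i)\le I(\widehat W;S)\le d\log(3/\sigma).
$$

By Theorem 4.1, $\mathbb E\exp(e^{Y(\widehat W,z)-1}/30)\le3$ for every $z$. Apply DV as in (6), followed by Jensen's inequality, to obtain

$$
|\mathcal E_\mu(\mathcal A)|\le\frac\sigma n\sum_i\mathbb EY(W,Z_i)\le\sigma\Big[2+\log\Big(33\Big(1+\frac dn\log\frac3\sigma\Big)\Big)\Big].
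$$

Lipschitz continuity also gives $|\mathcal E_\mu(\mathcal A)|\le2$. The error is therefore at most $C\Lambda$.

*Lower bound.* Set

$$
\eta=\frac{e^{-8}\Lambda}2,\qquad G'=\frac dn\Big(1+\frac18\log\frac1\Lambda\Big),\qquad K=\lfloor\sqrt{G'}\rfloor\ge1.
$$

Use the learner $V(X)$ with $M=2nK$ and loss $\theta\ell_0$, where $\theta=\min\{\gamma_1,\eta/h(K)\}$. Each column set has at most $n$ elements, so the number of outputs is at most $(2eK)^{nK}\le e^{2nK^2}\le e^{2nG'}$.

By volume, the unit ball of $\mathbb R^{d-1}$ contains a $\sqrt{2\eta}$-separated set of size at least

$$
(2\eta)^{-(d-1)/2}\ge(2\eta)^{-d/4}=e^{2nG'}.
$$

Lift this set to a hemisphere in $\mathbb R^d$. We can then assign a unit vector $u_w$ to each output so that $\langle u_w,u_{w'}\rangle\le1-\eta$ for $w\ne w'$. Define

$$
\ell(u,x)=\max\Big\{0,\;\max_w\big[\theta\ell_0(w,x)+\langle u_w,u\rangle-1\big]\Big\}.
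$$

This loss is convex and $1$-Lipschitz. Since $0\le\theta\ell_0\le\eta$, it satisfies $\ell(u_w,x)=\theta\ell_0(w,x)$ and $\ell(0,x)=0$. The map $w\mapsto u_w$ is injective, so the algorithm returning $u_{V(X)}$ is $\gamma_1$-SCH-A stable. It has zero empirical risk. Its generalization error equals its expected excess risk and is at least

$$
\tfrac12\min\{\eta,\;\tfrac\sigma2\log(1+K)\}.\tag{7}
$$

Finally, $\Lambda\le\sigma\sqrt G$, which implies

$$
\log\frac e\sigma\le1+\log\frac1\Lambda+\log\sqrt G\le\Big(1+\log\frac1\Lambda\Big)\sqrt G.
$$

Thus $G\le64G'^2\le64(1+K)^4$, and $1+G\le(1+K)^{11}$. The quantity (7) is therefore at least $c\Lambda$. ∎

## Appendix E: Omitted Proof in Section 6

*Upper bounds.* The bound $|\mathcal E_\mu(\mathcal A)|\le\min\{1,\sqrt{\bar I/2}\}$ follows from [3].

For (b) and (c), fix $z$. Draw a sample from $\mu^n$ and overwrite each entry by $z$ independently with probability $1/n$. The result is an i.i.d. sample from a mixture distribution, under which SCH-A stability holds by assumption. Under this mixture, put $F=\ell(W,z)$ and $F^i=\ell(W^i,z)$. Exchangeability gives, for every constant $a$,

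$$
\tfrac12\mathbb E(F-F^i)^2=-\mathbb E[(F-a)g_i(W,z)]\le\gamma_1\mathbb E|F-a|.
$$

By Efron–Stein conditional on $R$,

$$
s^2:=\mathbb E\operatorname{Var}(F\mid R)\le n\gamma_1\mathbb E|F-a|.
$$

Taking $a=1/2$ gives $s^2\le n\gamma_1/2$. For a deterministic algorithm, taking $a=\mathbb EF$ gives $s\le n\gamma_1$.

Let $J$ count the overwritten entries, and put $m_j(z)=\mathbb E[F\mid J=j]$. The variable $J$ is independent of $R$, and it takes each of the values $0$ and $1$ with probability at least $1/4$. Hence

$$
\tfrac18\big(m_0(z)-m_1(z)\big)^2\le\operatorname{Var}\big(\mathbb E[F\mid J]\big)\le s^2.
$$

Since $\mathcal E_\mu(\mathcal A)=\int(m_0-m_1)\,d\mu$, we obtain $|\mathcal E_\mu(\mathcal A)|\le2\sqrt{n\gamma_1}$. For deterministic algorithms we obtain $\sqrt8\,n\gamma_1\le3n\gamma_1$.

*Lower bounds.* Let the instance space be $[M]$ with $M\ge2n$, and fix $0<\varepsilon\le1$. The seed consists of independent angles $R_z$, $z\in[M]$, with density $q(r)=(2+\cos r)/(4\pi)$. Define

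$$
W_z=R_z+\varepsilon\mathbf 1\{z\in S\}\pmod{2\pi},\qquad \ell(w,z)=\frac{1-\sin w_z}2.
$$

We have $\mathbb E\sin R_z=0$ and $\mathbb E\cos R_z=1/4$. For uniform $\mu$, it follows that

$$
\mathcal E_\mu(\mathcal A)=\frac{\sin\varepsilon}8\Big(1-\frac1M\Big)^n\ge\frac\varepsilon{32}.
$$

Since $|(\log q)'|\le1$, deleting an instance changes the output density by a factor in $[e^{-\varepsilon},e^\varepsilon]$. Use the output law without $Z_i$ as a reference, and bound KL divergence by $\chi^2$ divergence. This gives

$$
I(W;Z_i)\le I\big(W;Z_i\mid(Z_j)_{j\ne i}\big)\le(e^\varepsilon-1)^2\le3\varepsilon^2.
$$

Now let $\mu$ be arbitrary. Given $W=w$, let $p_+$ and $p_-$ be the probabilities that replacing $Z_i$ makes $z$ enter or leave the sample. Then $p_+\le\mu(z)$, and $p_-\le1/n$ by exchangeability.

Swapping $Z_i$ and $Z_i'$ exchanges these two events and preserves their prior probabilities. It changes the output density by a factor of at most $e^{2\varepsilon}$. With $p=\min\{p_+,p_-\}$, we therefore have $|p_+-p_-|\le7\varepsilon p$ and $p_++p_-\le9p$. Taylor's theorem yields

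$$
|g_i(w,z)|\le\frac\varepsilon2|p_+-p_-|+\frac{\varepsilon^2}4(p_++p_-)\le6\varepsilon^2\min\Big\{\mu(z),\frac1n\Big\}.
$$

For (a), take uniform $\mu$, $M\ge\max\{2n,6/\gamma_1\}$ and $\varepsilon=\min\{1,\sqrt{I/3}\}$. For (b), take $\varepsilon=\min\{1,\sqrt{I/3},\sqrt{n\gamma_1/6}\}$. The algorithm is then $\gamma_1$-SCH-A stable under every distribution. In both cases, its error under uniform $\mu$ is at least $\varepsilon/32$, which has the claimed order. ∎
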